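# MONOTONE MIN–MAX CLASSIFIERS: HARDNESS OF LEARNING WITH INDEPENDENT FEATURES UNDER A BLOCK-SPARSE LPN ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—A monotone min–max function is a maximum of minima of its inputs, and thresholding it gives a monotone DNF formula. Assume that a block version of sparse learning parity with noise (LPN) is hard at an inverse-polynomial noise rate. We show that no polynomial-time algorithm then learns these classifiers from independent uniform features. This holds for arbitrary hypotheses, and even if every example carries the exact real value of the target. In particular, under the same assumption, monotone DNF is not PAC learnable under product distributions.

The assumption extends ordinary sparse LPN and is not known to follow from it. The hard product distributions are highly biased, and the unattainable error is a constant that depends on the exponent of the running time.

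We also prove an unconditional bound in dimension $d$. Statistical query learners, and one-pass learners that keep a short message from each example, need cost $d^{\Omega((\log d)^{1/6})}$ to reach a certain error $d^{-o(1)}$.

Pattern classification  Machine learning  Mathematical morphology  Monotone DNF  Noisy parity

## 1. INTRODUCTION

Yang and Maragos [1] introduced min–max classifiers in order to design morphological operators automatically from examples. They proved that three subclasses are learnable in the probably approximately correct (PAC) model of Valiant [2]. For a general maximum of minima they proposed a least mean square (LMS) algorithm, without a guarantee. How to train shallow min–max networks reliably is still being asked [3].

The most favorable form of their problem has three features. The target is monotone, so that it is a flat morphological filter, or stack filter [4]. Its inputs are independent. Finally, the learner sees the gray-level output of the filter, without noise. This output is a copy of one input, so each example also names the input that decided it.

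In this paper we show that even this problem is intractable, if a block version of sparse LPN is hard (Theorem 1). The result applies to every polynomial-time algorithm, at a threshold near zero and a sufficiently small constant error. Under the same assumption, it implies that monotone DNF is hard to learn under a highly biased product distribution (Corollary 1). We know of no earlier hardness result for monotone DNF under any product distribution that allows arbitrary algorithms and hypotheses.

The difficulty comes from monotonicity. Daniely and Vardi [5] obtain hardness for general DNF by dividing the variables into $k$ blocks of size $n$ and giving each variable a hidden color. When exactly one variable in each block is zero, the label is a pseudorandom function of the $k$ selected colors. Inputs with two zeros in a block are disposed of by negated literals. A monotone formula needs $n^k$ terms to express "at most one zero in each block", which is too many. If such inputs are left alone, they expose the colors, because a second zero is harmless whenever its color equals that of the first.

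Our construction keeps these inputs and cancels the information they reveal. The variables are placed at the leaves of trees, and the label may depend on the depths at which the zeros branch apart. We arrange that any small set of colors is sensitive to only a few depths, and this keeps the number of terms polynomial. A second device, which we call deep sets, converts noisy linear equations into noiseless labels.

Section 2 gives the definitions, the assumption and the related work. Section 3 constructs min–max functions from rules on colored sets. Section 4 proves the main theorem. Section 5 uses a different rule to obtain the unconditional bound, and applies it to LMS training.

## 2. THE LEARNING PROBLEM

### 2.1. *Definitions*

A *monotone min–max function* with $d$ variables and $s$ terms has the form

$$f(x)=\bigvee_{j=1}^{s}\ \bigwedge_{i\in I_j}x_i,\qquad x\in[0,1]^d .$$

Its classifier at threshold $\theta$ is $f_\theta(x)=P(f(x)\ge\theta)$, where $P(\cdot)\in\{0,1\}$ denotes a truth value. Since $f$ commutes with thresholding [1], $f_\theta$ is the monotone DNF with terms $I_j$, evaluated on the bits $P(x_i\ge\theta)$.

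A *gray-level example* is a pair $(x,f(x))$ with $x$ uniform on $[0,1]^d$. A learner receives $d$, $s$, $\theta$ and independent gray-level examples, whose binary digits it reads as needed. It *learns to error $\varepsilon$* if, for every $f$ with at most $s$ terms, it outputs with probability at least $2/3$ a classifier $h$ satisfying $\Pr[h(x)\ne f_\theta(x)]\le\varepsilon$. Any $h$ that can be evaluated in polynomial time is allowed.

We write $[m]=\{1,\dots,m\}$.

### 2.2. *The assumption*

Let $H=[H_1|\cdots|H_K]$, where each $H_i$ is an $r\times r$ matrix over $\mathbb F_2$. Call $H$ *$k$-spread* if every nonzero row vector $\lambda$ satisfies $\lambda H_i\neq0$ for at least $k$ indices $i$. Such a matrix has rank $r$, and $BH$ is also $k$-spread for every invertible $B$.

For $z:[N]\to\mathbb F_2^r$ and $a=(a_1,\dots,a_K)$, write $Hz(a)=\sum_iH_iz(a_i)$. A *planted sample* for the secret $z$ is

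$$(a,\ H,\ Hz(a)+e).$$

Here $a$ is a uniform tuple of $K$ distinct indices, $H$ is a uniform $k$-spread matrix, and each bit of $e$ is independently $1$ with probability $\eta=N^{-\delta}$. A *null sample* has an independent uniform vector as its last entry.

**Assumption 1 (block-sparse LPN).** For every integer $c$ there are $k\ge2$ and a rational $\delta>0$ such that the following holds for all fixed $K\ge k$ and $r\ge1$. Every randomized polynomial-time algorithm has advantage $o(1)$, as $N\to\infty$, in distinguishing $N^c$ planted samples for one uniform secret from $N^c$ null samples.

The case $r=1$, $K=k$ is ordinary sparse LPN, or noisy $k$-XOR, at a low noise rate [6, 7]. For larger $r$, several noisy equations concern the same $K$ groups of unknowns. We need large $r$, and we do not know a reduction from $r=1$.

The customary evidence for an LPN assumption is that its equations have no short linear dependency, so that every linear test fails [8, 9]. That evidence is available here.

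**Proposition 1.** Let $k>4c$ and $\delta<1/2$. With probability $1-o(1)$ over the tuples and matrices of $N^c$ planted samples, every nonempty parity of the bits in their last entries has bias at most $\exp(-N^{1/2-\delta})$ over the secret and the noise.

*Proof.* A parity that draws on $t$ samples involves at least $k$ indices from each. It is unbiased unless the secret cancels. Cancellation requires at least $kt/2$ of the $Kt$ indices to repeat earlier ones. For $t\le\sqrt N$, the probability that some $t$ samples have this many repetitions is at most $N^{ct}2^{Kt}(2K/\sqrt N)^{kt/2}$. These bounds sum to $o(1)$. A parity with $t>\sqrt N$ contains more than $\sqrt N$ independent noise bits, so its bias is at most $(1-2\eta)^{\sqrt N}$. □

### 2.3. *Relations to other work*

Under arbitrary distributions, monotone DNF is as hard to learn as general DNF [10]. That reduction pairs each variable with its complement, and so destroys independence. Under product distributions with constant bias, monotone DNF with $2^{O(\sqrt{\log d})}$ terms is learnable to constant error in polynomial time [11]. Cryptographic hardness under the uniform distribution is known for deeper monotone circuits [12].

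In the statistical query (SQ) model of Kearns [13], Feldman, Lee and Servedio [14] proved lower bounds for monotone formulas of depth three. The closest result to ours is by Foroughmand-Araabi and Goliaei [15]. They proved a superpolynomial SQ bound for monotone DNF with binary labels, and noted that it does not exclude polynomial-time learning from examples. Their bound holds for unbiased bits and error $1/100$, and in those two respects it is stronger than ours.

Real-valued labels are a separate obstacle. One gray-level example supplies a labeled Boolean example at every bias, and access to many biases is known to help in learning juntas [16]. Chen *et al.* [17] discuss the difficulty of lower bounds with noiseless real labels, and obtain such bounds for ReLU networks with two hidden layers.

Besides the block encoding of [5], we use two classical ideas. The first-difference patterns of Section 3.1 come from the stepping-up construction in Ramsey theory [18]. The random covering of Section 3.2 is in the spirit of color coding [19].

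## 3. MIN–MAX FUNCTIONS FROM RULES

### 3.1. *Shapes, types and rules*

Fix integers $2\le k\le J\le Q$, with $k$ dividing $Q$, and an integer $M\ge2$. Put

$$n=M^Q,\qquad \Omega=[k]\times[M]^Q,\qquad d=|\Omega|=kn .$$

The variables are indexed by the *points* of $\Omega$. A point consists of a *block* in $[k]$ and a string of length $Q$. The *colors* are the elements of a finite abelian group of order $R$.

A set of points is *full* if it meets every block. It is a *transversal* if it meets every block exactly once.

For distinct points $a,a'$ in one block, let $\partial(a,a')\in[Q]$ be the first position at which their strings differ. List a set $X$ of at most $J$ points in lexicographic order, block first.

- The *shape* of $X$ is the list of its blocks, together with the values of $\partial$ on consecutive points of the same block. These values are the *depths* of $X$.
- The *type* of a colored set is its shape together with its list of colors.
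- The *palette* of a colored set is the set of pairs (block, color) that occur in it.

The value of $\partial$ on any two points of a block is the minimum of the consecutive values between them. Hence sets of equal shape have isomorphic ordered prefix trees, and their corresponding subsets have equal shapes.

There are at most $(kRQ)^J$ nonempty types. At most $(JQ)^J$ of them have their palette inside a given set of $J$ pairs.

A *rule* declares each type *live* or *dead*, subject to two conditions. Sets that are not full are live. A superset of a dead set, of size at most $J$, is dead.

The rule has *load* at most $\ell$ if, for every set $C$ of at most $J$ pairs, the minimal dead types with palette inside $C$ have at most $\ell$ distinct depths altogether.

### 3.2. *Covering the live sets*

A rule of small load can be represented by a small family of large sets.

**Lemma 1.** Let a rule have load at most $\ell$, where $J(\ell+J)\le Q$. For every coloring $z$ of $\Omega$ there is a family $\mathcal F_z$ of at most $2(kRQ)^JnJ\ln d$ subsets of $\Omega$ with the following property. A set of at most $J$ points is live under $z$ if and only if it lies in a member of $\mathcal F_z$.

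*Proof.* Fix a nonempty live type, represented by a set $X$ with coloring $\chi$ and palette $C$. Let $W$ consist of the depths of $X$ and the depths of all minimal dead types with palette inside $C$. Then $J|W|\le Q$.

We define a random partial map $\pi$ from prefixes of points of $\Omega$ to prefixes of points of $X$. It preserves block and length. The empty prefix of each block that meets $X$ is mapped to itself. Suppose $\pi(u)=v$, where $u$ has length $q-1$ and $v$ has $\gamma$ children in the prefix tree of $X$.

- If $q\notin W$, then $\gamma=1$. Map all $M$ children of $u$ to the child of $v$.
- If $q\in W$, choose $\gamma$ children of $u$ uniformly, independently of all other choices. Map them in increasing order onto the children of $v$. Leave $\pi$ undefined on the other children and their descendants.

Put
$$F=\{a\in\Omega:\ \pi(a)\text{ is defined and }z(a)=\chi(\pi(a))\}.$$

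*The set $F$ contains no dead set.* Otherwise it contains a minimal dead set $Y$. The palette of $Y$ lies in $C$, so its depths lie in $W$. At these depths $\pi$ maps children injectively and in order. Therefore consecutive points $a<a'$ of $Y$ in one block satisfy $\pi(a)<\pi(a')$ and $\partial(\pi(a),\pi(a'))=\partial(a,a')$. Thus $\pi(Y)\subseteq X$ has the same type as $Y$, which contradicts the liveness of $X$.

*Every set $X'$ of the chosen type lies in $F$ with probability at least $1/n$.* It suffices that $\pi$ extends the isomorphism from the prefix trees of $X'$ to those of $X$. At a depth outside $W$ this is automatic. At a depth in $W$, given success at the earlier depths, it has probability $\prod\binom M\gamma^{-1}\ge M^{-J}$, where the product is over the nodes of $X'$ at the preceding level. The total probability is at least $M^{-J|W|}\ge1/n$.

There are at most $d^J$ sets of the chosen type. Hence $\lfloor 2nJ\ln d\rfloor$ independent copies of $F$ cover all of them with positive probability. Take such a collection for every nonempty live type. □

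### 3.3. *The target function*

A *window* is obtained by choosing one prefix of length $Q/k$ in each block and taking all points that extend these prefixes. There are $n$ windows. Each contains a fraction $n^{-1/k}$ of $\Omega$, and every transversal lies in one of them. Define

$$f_z(x)=\bigvee_{F\in\mathcal F_z}\ \bigvee_{U\text{ a window}}\ \bigwedge_{a\in\Omega\setminus(F\cap U)}x_a . \tag{1}$$

This is a monotone min–max function. It has at most $n^3$ terms provided that

$$2(kRQ)^JJ\ln d\le n. \tag{2}$$

By (1), $f_z(x)\ge\theta$ exactly when $\{a:x_a<\theta\}$ lies in some $F\cap U$.

Let $y_1<y_2<\cdots$ be the sorted coordinates of a uniform $x$, and let $a_1,a_2,\dots$ be their positions. Put $X_j=\{a_1,\dots,a_j\}$. For $j\le J$, Lemma 1 gives

$$f_z(x)\ge y_{j+1}\iff X_j\text{ is live and lies in a window.} \tag{3}$$

Call $x$ *regular* if $X_J$ lies in no window. A union bound over the windows gives

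$$\Pr[x\text{ is not regular}]\le n^{1-J/k}. \tag{4}$$

For regular $x$ we have $f_z(x)=y_j$, where $j\le J$ is the first index at which $X_j$ is dead or lies in no window.

We always use the threshold $\theta=1/n$. Let $\mathcal E$ be the event that $\{a:x_a<\theta\}$ is a transversal. Then

$$\Pr[\mathcal E]=(1-1/n)^{k(n-1)}\ge3^{-k}. \tag{5}$$

On $\mathcal E$, the classifier equals $1$ exactly when this transversal is live.

## 4. HARDNESS OF PAC LEARNING

We now construct a rule for which examples of $f_z$ can be generated from planted samples, without knowing $z$.

Fix a positive integer $c$, and take $k$ and $\delta$ from Assumption 1. Define, in this order,

$$J=k(c+2),\qquad w=\lceil(c+1)/\delta\rceil,\qquad L=2\cdot J!,$$
$$E=4L^J,\qquad \ell=J2^JE,\qquad Q=kJ(\ell+J).$$

Let $b$ be sufficiently large in terms of these constants, and put

$$b_j=L^{J-j}b\quad(k\le j\le J),\qquad r=b_k,\qquad \rho=\lceil\sqrt b\,\rceil .$$

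The color group is $\mathbb F_2^r$. None of these parameters depends on $M$, which will tend to infinity last. In Lemmas 2 and 4, $o(1)$ refers to $b\to\infty$.

The symbol $\mathbb B$ denotes the Hamming ball of radius $\rho$ about $0$, in a space whose dimension lies between $b$ and $r$. For large $b$,

$$|\mathbb B|^J\le(r+1)^{\rho J}\le2^{b/4}. \tag{6}$$

### 4.1. *Deep sets*

A subset $D$ of a binary vector space is *deep* if for each $v\in D$ there is a basis such that adding any at most $w$ basis vectors to $v$ gives a point of $D$. The basis may depend on $v$. Whole spaces are deep. So are unions, Cartesian products and invertible affine images of deep sets.

**Lemma 2.**

(i) The ball $\mathbb B$ is deep.

(ii) Let $\Gamma$ be a surjective linear map on a space of dimension at most $r$, with kernel of dimension at least $b$. If $D$ is deep and $|T|\le2^{b/4}$, then $\Gamma^{-1}(D)\setminus T$ is deep.

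Taking for $\Gamma$ the map onto the zero space shows that the complement of such a set $T$ is deep.

*Proof.* In both parts we use the fact that a uniform square matrix over $\mathbb F_2$ is invertible with probability greater than $1/4$.

(i) Let $v\in\mathbb B$ have support $S$. If $|S|\le\rho-w$, use the standard basis.

Otherwise choose, for each coordinate $i$, an independent uniform vector $u_i$ supported in $S$. Take the vector $u_i$ when $i\in S$, and $u_i$ plus the $i$-th unit vector when $i\notin S$. These form a basis with probability greater than $1/4$.

Every nonempty sum of at most $w$ of the $u_i$ has weight at least $w$, except with probability at most $(r+1)^w(\rho+1)^w2^{-(\rho-w)}=o(1)$. When this holds, adding between $1$ and $w$ basis vectors to $v$ removes at least $w$ ones inside $S$ and creates at most $w$ outside $S$. The result stays in $\mathbb B$.

(ii) Choose coordinates in which $\Gamma^{-1}(D)=D\times V$, where $V$ is the kernel. Let $v\in(D\times V)\setminus T$, and let $(g_i)$ be a basis that witnesses deepness of $D$ at $\Gamma v$. Take the vectors $(g_i,u_i)$ and $\dim V$ further vectors $(0,u_i)$, with all $u_i$ independent and uniform in $V$. They form a basis with probability greater than $1/4$.

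Adding at most $w$ of them to $v$ gives a point of $D\times V$. Each nonempty sum has a uniform $V$-component. The probability that any of the resulting points lies in $T$ is therefore at most $(r+1)^w|T|2^{-b}=o(1)$. □

The next lemma expresses the indicator of a deep set as a nonnegative combination of noise distributions. It removes noise from linear equations, as rounding does in the work of Banerjee, Peikert and Rosen [20], but it works over an alphabet of constant size.

**Lemma 3.** Let $D\subseteq\mathbb F_2^r$ be deep, and let $e$ have independent bits of mean $\eta$. For small enough $\eta$ there are invertible matrices $B_v$ and weights $\omega_v\in[0,2]$, for $v\in D$, such that every $u\in\mathbb F_2^r$ satisfies

$$\Big|\sum_{v\in D}\omega_v\Pr[e=B_v(u+v)]-P(u\in D)\Big|\le2^{r+1}\eta^{w+1}. \tag{7}$$

The matrices $B_v$ do not depend on $\eta$.

*Proof.* Let $B_v$ give coordinates in a basis that witnesses deepness at $v$. Consider the matrix with entries $\Pr[e=B_v(u+v)]$ for $u,v\in D$. It tends to the identity as $\eta\to0$. We can therefore choose weights, all tending to $1$, for which the sum in (7) equals $1$ for every $u\in D$.

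If $u\notin D$, then $B_v(u+v)$ has weight greater than $w$ for every $v\in D$. Each probability in (7) is then at most $\eta^{w+1}$. □

### 4.2. *A rule made of linear tests*

The *phase* of a transversal $Y$ is $\phi(Y)=\sum_{a\in Y}z(a)$.

A *chain* of a full set $X$ of size $j\le J$ is a sequence $Y=Z_k\subset Z_{k+1}\subset\cdots\subset Z_j=X$, where $Y$ is a transversal and $|Z_i|=i$. There are at most $J!$ chains of $X$.

A *test* of size $j$ is a full shape of size $j$ together with a chain, specified by positions in lexicographic order. Thus $X$ has one test for each of its chains. Removing the last set from the chain of a test $t$ of size greater than $k$ gives its *parent* $t^-$.

To each test $t$ of size $j$ we attach a linear map $\Lambda_t:\mathbb F_2^r\to\mathbb F_2^{b_j}$ and a set $T_t\subseteq\mathbb F_2^{b_j}$. The unique test of size $k$ has $\Lambda_t=I$ and $T_t=\mathbb B$. For every other test we choose a $b_j\times b_{j-1}$ matrix $\Gamma_t$ and put

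$$\Lambda_t=\Gamma_t\Lambda_{t^-},\qquad T_t=\Gamma_tT_{t^-}+\mathbb B. \tag{8}$$

By (6), $|T_t|\le2^{b/4}$. By Lemma 2, both $T_t$ and its complement are deep.

A test $t$ of $X$, whose chain starts at $Y_t$, *fires* if $\Lambda_t\phi(Y_t)\in T_t$. Declare $X$ dead if one of its tests fires. By (8), a test fires whenever its parent does. Supersets of dead sets are therefore dead, and we have defined a rule.

**Lemma 4.** The matrices $\Gamma_t$ can be chosen so that:

(i) for each full shape, the rows of all the matrices $\Lambda_t$ of its tests are jointly linearly independent;

(ii) the rule has load at most $\ell$.

*Proof.* Choose the matrices independently and uniformly, in order of increasing size. The number of tests does not depend on $b$.

(i) Suppose the claim holds for size $j-1$. For a shape of size $j$, expose the rows one at a time. Each is uniform in the row space of a parent, which has dimension $b_{j-1}$. The earlier rows for this shape span a space of dimension at most $J!\,b_j=b_{j-1}/2$. The new row therefore depends on them with probability at most $2^{-b_{j-1}/2}$. The sum over all rows and shapes is $o(1)$.

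(ii) Call a test $t$ of size greater than $k$ *new at* $\phi\in\mathbb F_2^r$ if $\Lambda_t\phi\in T_t$ and $\Lambda_{t^-}\phi\notin T_{t^-}$.

Condition on the matrices chosen before $\Gamma_t$. If $\Lambda_{t^-}\phi\notin T_{t^-}$, then $\Gamma_t(\Lambda_{t^-}\phi+v)$ is uniform for each $v\in T_{t^-}$. Hence $t$ is new at $\phi$ with conditional probability at most $|T_{t^-}||\mathbb B|2^{-b}\le2^{-b/2}$. Since $r\le L^Jb$, the probability that some $\phi$ has $E$ new tests is

$$O(2^{r}2^{-bE/2})=o(1).$$

Fix matrices for which (i) holds and every $\phi$ has fewer than $E$ new tests.

A transversal has no depths. A larger minimal dead set has a test that fires while its parent does not, so that test is new at the phase of one of its transversals. A set of at most $J$ pairs yields at most $2^J$ phases. It therefore supports at most $2^JE$ shapes of such minimal dead sets, and each shape has at most $J$ depths. □

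For a tuple $a=(a_1,\dots,a_J)$ of distinct points, let $\nu_z(a)$ be the first $j$ for which $X_j=\{a_1,\dots,a_j\}$ is dead. Put $\nu_z(a)=\infty$ if there is none.

**Lemma 5.** For each $a$ there is a list of at most $2J$ triples $(j,H,D)$, with $H$ a $k$-spread matrix having $K=J$ and with $D\subseteq\mathbb F_2^r$ deep, that has the following properties. The events $Hz(a)\in D$ partition the set of colorings, and $\nu_z(a)=j$ on the event of the triple $(j,H,D)$. The list depends only on the shape of $X_J$ and the order in which $a$ lists its points.

*Proof.* If $X_J$ is not full, use the single triple $(\infty,H,\mathbb F_2^r)$ with any $k$-spread $H$.

Otherwise, define a matrix $H^{(j)}$ for each full $X_j$ as follows. By Lemma 4(i), the rows of the matrices $\Lambda_t$ of the tests of $X_j$ extend to an invertible $r\times r$ matrix $\Lambda$. Let $H^{(j)}z(a)$ list the vectors $\Lambda_t\phi(Y_t)$, followed by $\lambda\phi(Y)$ for each added row $\lambda$, where $Y$ is a fixed transversal in $X_j$.

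Every transversal has exactly one point in each block. Hence the coefficient matrices of the points in any one block sum to $\Lambda$. A nonzero combination of rows of $H^{(j)}$ thus involves a point in every block, and so $H^{(j)}$ is $k$-spread.

The event $\nu_z(a)=\infty$ says that no test of $X_J$ fires. In the coordinates $H^{(J)}z(a)$, this is a product of deep sets.

Now let $X_j$ be full. Call one of its tests *inherited* if its chain passes through $X_{j-1}$. The event $\nu_z(a)=j$ is the disjoint union of two events.

(a) *No inherited test fires, and some other test of $X_j$ fires.* The first condition already implies that $X_{j-1}$ is live. In the coordinates $H^{(j)}z(a)$, this event is a union of products whose factors are sets $T_t$, their complements and whole spaces. It is therefore deep.

(b) *No test of $X_{j-1}$ fires, and some inherited test $t$ fires.* This requires $X_{j-1}$ to be full. In the coordinates $H^{(j-1)}z(a)$, the event is a union over $t$ of products. One factor is $\Gamma_t^{-1}(T_t)\setminus T_{t^-}$, and the others are complements of test sets or whole spaces. The map $\Gamma_t$ is onto by Lemma 4(i), and its kernel has dimension $b_{j-1}-b_j\ge b$. The event is therefore deep by Lemma 2(ii).

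There are at most $2(J-k+1)+1\le2J$ events in all. □

### 4.3. *The reduction*

Identify $[N]$ with $\Omega$, so that $N=d$ and $\eta=d^{-\delta}$, and take $K=J$. From here on, asymptotics are as $M\to\infty$. Lemma 1 applies to our rule, and (2) holds for large $M$.

**Lemma 6.** There are a constant $\kappa>0$ and a polynomial-time procedure that reads one sample and either rejects it or outputs an example. For every $z$, a planted sample is accepted with probability $\kappa(1+O(n^{-c-1}))$. Given acceptance, the output is within total variation distance $O(n^{-c-1})$ of a gray-level example of $f_z$. The bounds are uniform in $z$.

*Proof.* Let $(a,H',y)$ be the sample. Choose $i\in[2J]$ and $v\in\mathbb F_2^r$ uniformly. Reject unless the list of Lemma 5 for $a$ has an $i$-th triple $(j,H,D)$ and

$$v\in D,\qquad H'=B_vH,\qquad y=B_vv,$$

where $B_v$ and $\omega_v$ come from Lemma 3 for $D$. If these conditions hold, accept with probability $\omega_v/2$ and record $(a,j)$.

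Let $\mathcal H$ be the set of $k$-spread matrices, and put $\kappa=1/(4J2^r|\mathcal H|)$. The matrix $B_vH$ lies in $\mathcal H$. When $H'=B_vH$, the condition $y=B_vv$ says that $e=B_v(Hz(a)+v)$. By (7) and Lemma 5,

$$\Pr[\text{accept and record }j\mid a]=\kappa\big(P(\nu_z(a)=j)+O(\eta^{w+1})\big).$$

Since $\eta^{w+1}\le n^{-c-1}$, the acceptance probability is as claimed. Given acceptance, the recorded pair is within $O(n^{-c-1})$ of $(a,\nu_z(a))$ with $a$ uniform.

Now draw a uniform $x$ conditioned on having its $J$ smallest coordinates at $a_1,\dots,a_J$, in this order. This is done by permuting the coordinates of a uniform vector. Let $j'$ be the first index at which $X_{j'}$ lies in no window, and output $(x,y_{\min(j,j')})$. If $j=\nu_z(a)$ and $x$ is regular, this label is $f_z(x)$. By (4), regularity fails with probability at most $n^{-c-1}$.

The lists and the matrices $B_v$ form a finite table that does not depend on $M$. The weights solve linear systems of constant size, and the digits of $x$ are generated on demand. Polynomial precision makes all rounding errors exponentially small. □

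**Theorem 1.** Suppose Assumption 1 holds. For every positive integer $A$ there is $\varepsilon>0$ such that no randomized algorithm running in time $O((ds)^A)$ learns monotone min–max classifiers to error $\varepsilon$ from gray-level examples. This holds already for targets with at most $d^3$ terms and threshold $\theta=k/d$, where $k$ depends only on $A$.

*Proof.* Use the construction above with $c=4A+2$ and $s=n^3$, and put $\varepsilon=3^{-k-1}2^{-r}$. Suppose that such a learner exists. It uses $O(n^{4A})$ examples.

Given $d^c$ samples, apply Lemma 6 until $n^{c-1}$ examples have been produced. Run the learner on them within its time bound, and test its hypothesis on $n$ examples that it has not seen. Answer "planted" if the hypothesis misclassifies at most a fraction $2\varepsilon$ of them. In every other case answer "null".

*Planted samples.* With probability $1-o(1)$, enough samples are accepted. The examples are jointly within $o(1)$ of independent gray-level examples of $f_z$. The answer is therefore "planted" with probability at least $2/3-o(1)$.

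*Null samples.* A $k$-spread matrix has rank $r$. A null sample is thus distributed exactly as a planted sample for a fresh uniform secret. By Lemma 6, the examples are jointly within $o(1)$ of examples $(x,f_z(x))$ in which $z$ is drawn anew each time.

For such an example, given any $x\in\mathcal E$, the binary label is $0$ with probability $|\mathbb B|2^{-r}\in[2^{-r},1/2]$. By (5), every classifier has error at least $3^{-k}2^{-r}=3\varepsilon$. The answer is therefore "planted" with probability $o(1)$.

This is a polynomial-time distinguisher with constant advantage for all large $N$ of the form $kM^Q$, contrary to Assumption 1. □

In particular, Assumption 1 excludes a running time polynomial in $d$, $s$ and $1/\varepsilon$. It also excludes $g(\varepsilon)\,\mathrm{poly}(d,s)$ for every function $g$.

**Corollary 1.** Suppose Assumption 1 holds. Then monotone DNF is not PAC learnable in polynomial time under product distributions, by any polynomial-time evaluable hypotheses. This holds even when all bits have the same known mean $1-\Theta(1/d)$.

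*Proof.* Threshold both parts of each gray-level example at $\theta$. The result is a random example of a monotone DNF with $s$ terms, on independent bits of mean $1-\theta$. A polynomial-time learner for this problem would contradict Theorem 1. □

## 5. UNCONDITIONAL BOUNDS AND LMS TRAINING

We consider two kinds of learner *of cost $m$*. Both may use unlimited computation.

- An *SQ learner* chooses adaptively at most $m$ functions $\psi(x,y)\in[-1,1]$. It receives each expectation $\mathbb E\,\psi(x,f(x))$ with an adversarial error of at most $1/m$.
- A *one-pass learner* reads at most $m$ gray-level examples. From each it keeps only a message with at most $m$ possible values. The function that produces the message may depend on the earlier messages.

The close relation between these models is known [21], and we use the standard variance argument, as in [15]. What is needed is a rule to which that argument applies.

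In this section $k$ is sufficiently large, $M\ge2$ is arbitrary, and

$$J=k^2,\qquad Q=5J^3,\qquad N_0=(JQ)^J,\qquad R=N_0^6 .$$

The color group is $\mathbb Z_R$. Condition (2) holds because $\log(kRQ)^J=O(k^4\log k)$, whereas $n\ge2^{5k^6}$.

### 5.1. *A balanced rule*

**Lemma 7.** There is a rule of load at most $4J^2$ with the following property. For every full colored set $X$ of size at most $J$ and every block, exactly $|X|!$ of the $R$ ways of adding a constant to the colors in that block make $X$ dead.

*Proof.* The group $\mathbb Z_R^k$ acts freely on full types by adding one constant in each block. Call its orbits *classes*, and call the orbits of the zero-sum subgroup *cells*. A class has $R$ cells, and adding the $R$ constants in any one block visits each cell once.

Process the classes in order of increasing size. We keep the status constant on each cell and make exactly $j!$ cells dead in each class of size $j$.

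In such a class, call a cell *forced* if its members have a dead proper subset. This is well defined by induction. Each of the $j$ subsets of size $j-1$ forces at most $(j-1)!$ cells, so at most $j!$ cells are forced. Declare them dead. Then declare a uniformly random set of other cells dead, so that the total is $j!$. The minimal dead types are exactly those in the randomly chosen cells.

Any $t$ specified cells are all chosen with probability at most $p^t$, where $p=J!/(R-J!)$. A set of $J$ pairs supports types from at most $N_0$ cells, and $N_0p\le R^{-1/2}$. The probability that $4J$ of these cells are chosen is therefore at most $R^{-2J}$. There are fewer than $R^{2J}$ sets of $J$ pairs, so for some outcome this happens for none of them. Each cell has one shape, and hence at most $J$ depths. □

Since $J(4J^2+J)\le Q$, Lemma 1 applies. Let $f_z$ be the function (1) for this rule, with $z$ uniform. Write $u_z(X)=P(X\text{ is live})$.

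**Lemma 8.**

(i) Let $(X,\xi)$ be a random pair independent of $z$. Suppose that $X\subseteq\Omega$ is uniform given its size, that $|\xi|\le1$, and that $\xi=0$ when $|X|>J$. Then $\operatorname{Var}_z\mathbb E[\xi u_z(X)]\le n^{-k/2}$.

(ii) For every $\psi$ with values in $[-1,1]$, the standard deviation over $z$ of $\mathbb E_x\psi(x,f_z(x))$ is at most $n^{-k/5}$.

*Proof.* (i) The variance equals $\mathbb E[\xi\xi'\operatorname{Cov}_z(u_z(X),u_z(X'))]$, where $(X',\xi')$ is an independent copy.

Suppose $X\cap X'$ misses some block. Add a uniform constant to the colors of $X$ in that block. This preserves the law of $z$ and the value of $u_z(X')$. By Lemma 7, it averages $u_z(X)$ to a number that does not depend on $z$. The covariance is therefore zero.

The remaining pairs have $|X\cap X'|\ge k$. For sizes at most $J$, this has probability at most $\binom Jk(J/d)^k\le n^{-k/2}$.

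(ii) Let $v_j=P(X_j\text{ lies in a window})$. By (3),

$$\psi\big(x,\min(f_z(x),y_J)\big)=\psi(x,y_1)+\sum_{j<J}u_z(X_j)\,v_j\,[\psi(x,y_{j+1})-\psi(x,y_j)].$$

The left side equals $\psi(x,f_z(x))$ for regular $x$. By (i) and (4), the standard deviation is at most $2Jn^{-k/4}+2n^{1-k}\le n^{-k/5}$. □

### 5.2. *The lower bound*

**Theorem 2.** Let $k$ be sufficiently large and $M\ge2$. Put $n=M^{5k^6}$, $d=kn$ and $m=n^{k/20}$. There is a distribution on monotone min–max functions with $d$ variables and at most $n^3$ terms with the following property. At threshold $\theta=1/n$, every SQ or one-pass learner of cost $m$ attains error below $k^{-50k^2}$ with probability at most $1/m$.

*Proof.* Take $f_z$ with $z$ uniform, and put $\varepsilon=3^{-k}/R$. For large $k$ we have $\varepsilon\ge k^{-50k^2}\ge1/n$.

First fix a classifier $h$, and let $X=\{a:x_a<\theta\}$. The probability that $\mathcal E$ occurs and $h$ errs is

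$$\mathbb E[P(\mathcal E)h]+\mathbb E[P(\mathcal E)(1-2h)u_z(X)].$$

A transversal is dead with probability $k!/R$. By (5), the mean of this expression over $z$ is at least $2\varepsilon$. By Lemma 8(i) and Chebyshev's inequality, it falls below $\varepsilon$ with probability at most $n^{-k/2}\varepsilon^{-2}\le n^{-k/4}$.

It remains to compare the learner with a run that is independent of $z$. Fix the learner's random choices.

For an SQ learner, the reference run answers each query by its average over $z$. By Lemma 8(ii), all these answers are valid for $f_z$ except with probability at most $m^3n^{-2k/5}=n^{-k/4}$.

For a one-pass learner, the reference run uses a fresh $z$ for every example. Given a reference history, apply Lemma 8(ii) to the indicator of each possible message. The true and reference laws of the next message then have expected total variation distance at most $mn^{-k/5}$. Coupling the two runs step by step, they differ with probability at most $m^2n^{-k/5}=n^{-k/10}$.

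In both cases the success probability is at most $2n^{-k/10}\le1/m$. □

With $M=2$, the cost is $d^{\Omega((\log d)^{1/6})}$ and the error is $d^{-o(1)}$.

Theorem 2 covers one pass of per-sample LMS with exact subgradients, on any min–max network with additive weights that has fixed depth and polynomial size. Such a step changes only the weights on one path that attains the output. If the residual is rounded to $O(\log d)$ bits, the step is described by a message with $d^{O(1)}$ values. The smoothed derivatives and repeated scans used in [1] need not meet this description, and for them we have only the conditional Theorem 1.

## 6. CONCLUSION

Under block-sparse LPN, monotonicity, independent features and exact gray-level outputs together do not make min–max classifiers learnable in polynomial time. The same assumption gives hardness of monotone DNF under a highly biased product distribution. For SQ learners and one-pass learners with short messages, a quasi-polynomial lower bound holds without any assumption.

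Three questions remain. The first is whether ordinary sparse LPN suffices. The second is whether the hard threshold can be moved to $1/2$, which corresponds to unbiased bits. The third is whether the error in Theorem 1 can be made independent of the exponent $A$.
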